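# What Is a Pilot Worth? The Minimax Replay Budget and the Optimal Stabilizer for Beats-Both Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

To show that a human–AI workflow beats both the human alone and the agent alone, TEAM-Design estimates the two gains on a held-out pilot and divides a replay budget accordingly. It adds a constant $\tau^2$ to each squared estimated gap, and simulations suggest taking $\tau$ near the pilot's standard error. We ask how much any procedure can gain from such a pilot, and whether some other use of it does better. In the Gaussian acquisition model we give an explicit lower bound on the replay budget. It holds at all error levels and for every procedure that uses its pilot only for planning. We then prove that the stabilized rule, with an explicit $\tau$, attains this bound up to an additive constant as the target power tends to one. No other choice of $\tau$ attains it, even to first order. The stabilizer therefore makes the plug-in rule minimax. The same formula prices the pilot. At a fixed significance level, with the pilot charged to the budget, the best limiting efficiency relative to the oracle is exactly $2-\sqrt2$, compared with $1/2$ for an equal split.

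## 1 Introduction

**The planning question.** Khosravi and Huo [1] study how to buy the missing human-only and agent-only outcomes needed to justify a deployed workflow. If the gains over the two baselines were known, each comparison would receive budget in inverse proportion to its squared standardized gap. Their method, TEAM-Design, estimates the gaps on a pilot and then sets the pilot aside.

**The stabilizer.** A gap that looks small by chance can attract nearly the whole budget. TEAM-Design guards against this by replacing each squared gap with $\max(\text{estimated gap},0)^2+\tau^2$. The optimality theorem of [1] concerns known gaps, so it does not cover this step. The value of $\tau$ is chosen by simulation, and the remaining loss to the oracle is measured the same way. This leaves a question.

> *Among all ways of turning a noisy pilot into a division of the replay budget, which needs the least budget, and how close does the stabilized rule come?*

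**Related work.** The closest work on pilots concerns unknown variances. Cai and Rafi [2] show that plug-in Neyman allocation can lose to an equal split, and they compare regularized versions by simulation. Yamin [3] gives rules that match the minimax-regret rate up to constants. Yang, Ham and Jasin [4] inflate pilot standard deviations before allocating across tests, extending an idea of Browne [5].

Allocation by inverse squared gaps comes from ranking and selection [6]. Wu and Zhou [7] and Li and Wan [8] study the error exponents of rules that estimate the optimal allocation. For fixed-budget identification, Komiyama, Tsuchiya and Honda [9] express the minimax exponent as an optimization over allocation functions, which they do not solve in closed form. Degenne [10] shows that for several tasks no algorithm matches the oracle everywhere. To our knowledge, no earlier result gives the minimax budget or a minimax rule for planning from estimated gaps.

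**Contributions.**

- **A finite-sample lower bound.** No planning procedure reaches the target power with less than an explicit budget $V$, even if it collects its pilot adaptively.
- **The stabilized rule attains it.** With an explicit stabilizer $\tau^\star$, a budget $V+O(1)$ suffices, where $V$ grows like $\log(1/\beta)$ at power $1-\beta$.
- **The stabilizer is determined.** First-order optimality forces $\tau/\tau^\star\to1$. The value $\tau^\star$ can be computed without knowing the gains.
- **The pilot has an exact value.** We obtain the efficiency curve of a free pilot and the best size of a paid one.

**Paper organization.** Section 2 states the problem and Section 3 defines the rule. Section 4 gives the guarantees, and Section 5 draws out their consequences. All proofs are in Appendix A.

## 2 Problem formulation

Index the baselines by $j\in\{1,2\}$. Suppose that spending $t$ on baseline $j$ estimates its gain $\Delta_j$ with Gaussian error of known variance $v_j/t$. Let $\delta_j$ be the required improvement, and put $\mu_j=(\Delta_j-\delta_j)/\sqrt{v_j}$. A *purchase* of size $t$ then returns an independent $N(\mu_j,1/t)$ observation.

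With $v_j=1$ this is the Gaussian acquisition study of [1, Appendix B.3]. It is also the normal approximation to the task-level design of [1] when the variance that replay cannot remove is negligible and the square-root rule is unclipped. In that case $v_j=\{\mathbb E\sqrt{s_j(W)c_j(W)}\}^2$ in their notation. Our theorems concern the Gaussian model.

A *planning procedure* with pilot budget $2m$ and replay budget $B$ has three steps.

1. It makes finitely many pilot purchases of total size at most $2m$, possibly sequentially and at random.
2. It chooses $w\in[0,1]$ and makes purchases of sizes $wB$ and $(1-w)B$ on the two baselines.
3. It may declare that both gains are positive. Conditionally on the pilot and on $w$, it does so with probability at most $\alpha$ whenever $\min_j\mu_j\le0$.

The last condition is the conditional validity of [1, Theorem 4.3]. The procedure *fails* if both gains are positive and it makes no declaration.

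The oracle's difficulty is $H(\mu)=\mu_1^{-2}+\mu_2^{-2}$. We ask for power $1-\beta$ throughout
$$\mathcal M=\{\mu\in(0,\infty)^2:\ H(\mu)\le1\}.$$
The bound $1$ only fixes the unit of spending. For a general bound $H$, replace $m$ by $m/H$ and multiply the resulting budgets by $H$. Define
$$B^\star=\inf\{B:\text{ some planning procedure fails with probability at most }\beta\text{ at every }\mu\in\mathcal M\}.$$

Throughout, $0<\alpha\le1/2$, $0<\beta<1/2$, $a=z_{1-\alpha}$, $b=z_{1-\beta}$, and $\bar\Phi$ is the standard normal upper tail. An oracle that knows $\mu$ needs a budget between $(a+b)^2$ and $(a+z_{1-\beta/2})^2$. We therefore call $(a+b)^2$ divided by a procedure's required budget its *efficiency*. As $\beta\to0$, an equal split has efficiency tending to $1/2$.

## 3 The calibrated rule

**Dividing the budget.** The *stabilized rule* spends $m$ on each baseline in the pilot and obtains estimates $x=(x_1,x_2)$, each with standard error $m^{-1/2}$. It sets
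$$d_j^2=\max(x_j,0)^2+\tau^2,\qquad w=w_\tau(x)=\frac{d_2^2}{d_1^2+d_2^2}. \tag{1}$$
It declares success when both evaluation $z$-statistics exceed $a$. This is TEAM-Design in the present model, with the usual intersection–union test [11].

**The critical budget.** For $r\ge1$ put
$$\nu=\sqrt{1+r^{-2}},\qquad g=\nu(r-1)\sqrt{m/2},\qquad u=\sqrt{b^2-g^2}.$$
The point $(\nu,r\nu)$ lies on the boundary of $\mathcal M$, and $g$ is its distance from the diagonal in pilot standard errors. A pilot that lands on the diagonal gives no hint of which comparison is harder. Define
$$V=V(a,b,m)=\max_{r\ge1:\ g\le b}\ \frac{2(a+u)^2}{\nu^2}. \tag{2}$$
The maximizer is unique and has $r>1$ and $u>0$ (Appendix A.1). From now on $r,\nu,g,u$ denote the maximizing values.

**Choosing the stabilizer.** Set
$$\tau^\star=\tau^\star(a,b,m)=\frac{r+1}{\sqrt{2(1+r^2)}}\ \sqrt{\frac{b^2+au}{m}}. \tag{3}$$
An evaluator who has already fixed $B$ and $m$ can find $(r,u)$ as the unique solution, with $r>1$ and $u>0$, of
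$$\frac Bm=\Big(1+\frac au\Big)(r-1)(r^3+1),\qquad b^2=u^2+\frac{u(a+u)(r-1)}{r^3+1}. \tag{4}$$
This calibrates the rule to the largest difficulty bound for which $B$ meets the critical budget. It requires only $B/m$, $\alpha$ and $\beta$.

## 4 Theoretical guarantees

We first show that the budget $V$ is necessary. We then show that the stabilized rule needs essentially no more, and that its stabilizer cannot be changed.

**Theorem 4.1 (No planning procedure succeeds below $V$).** *For every $\alpha$, $\beta$ and $m>0$, we have $B^\star\ge V(a,b,m)$.*

The bound has no remainder term. It covers unequal and adaptive pilots, Bayesian allocations, probability floors, and every conditionally valid final test.

**Theorem 4.2 (The stabilized rule is minimax).**

*(i) For all $a\ge0$, $b>0$ and $m>0$, the stabilized rule with stabilizer $\tau^\star(a,b,m)$ and budget $V(a,b,m)$ fails with probability at most $\Pr(\chi_3^2\ge b^2)$ at every $\mu\in\mathcal M$.*

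*(ii) For each $A\ge1$ there are constants $C$ and $b_0$ with the following property. If $b\ge b_0$, $a\le Ab$ and $b^2/A\le m\le Ab^2$, then the stabilized rule with stabilizer $\tau^\star(a,b,m)$ and budget $V+C$ fails with probability at most $\beta$ at every $\mu\in\mathcal M$. Hence*
$$V\le B^\star\le V+C .$$

The condition on $m$ says that the pilot and the evaluation have comparable sizes. In that range, no other use of the pilot saves more than a constant out of a budget of order $\log(1/\beta)$. First-order optimality needs no such condition.

**Corollary 4.3 (The minimax budget for every pilot size).** *Let $b_+^2$ be the $(1-\beta)$ quantile of $\chi_3^2$. Then*
$$V(a,b,m)\le B^\star\le V(a,b_+,m)\le(b_+/b)^3\,V(a,b,m),$$
*and the stabilized rule with stabilizer $\tau^\star(a,b_+,m)$ achieves the budget $V(a,b_+,m)$. Thus $B^\star/V\to1$ as $\beta\to0$, uniformly in $\alpha$ and $m$.*

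**Theorem 4.4 (No other stabilizer is optimal).** *Let $\beta\to0$ with $a/b\to a_0\in[0,\infty)$ and $m/b^2\to m_0\in(0,\infty)$. Suppose that the stabilized rule with stabilizer $\tau_\beta\in[0,\infty]$ and budget $(1+o(1))V$ has power at least $1-\beta$ on $\mathcal M$. Then $\tau_\beta/\tau^\star\to1$.*

The endpoints $\tau=0$ and $\tau=\infty$ are the plug-in rule and the equal split. The theorem holds because $\tau$ sets the slope of (1) across the diagonal, and only one slope protects both comparisons against the least favorable pilot.

## 5 Results

### 5.1 How large should the stabilizer be?

**Intuition.** The simulations of [1] favor a stabilizer comparable to the pilot's standard error. Formula (3) explains this scale.

**Finding.** The first factor in (3) lies between $1/\sqrt2$ and $1$, and $0<u<b$. For every pilot size, therefore,
$$\frac b{\sqrt2}<\frac{\tau^\star}{\text{pilot standard error}}<\sqrt{b(a+b)}.$$
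At $\alpha=0.05$ and $\beta=0.2$ the range is $0.60$ to $1.45$.

The Gaussian study of [1] has $m=1{,}000$ and $B=18{,}000$. At these error levels, equations (4) give $r\approx1.80$ and $u\approx0.715$. The stabilizer is then about $1.32$ standard errors, or $0.042$. Their sweep, run at a single alternative, peaks at $0.03$. The comparison is only illustrative, since our optimality statements require small $\beta$.

### 5.2 How much does a pilot buy?

**Intuition.** A pilot should move the efficiency from $1/2$ toward $1$. Knowing $B^\star$ tells us how quickly it does so.

**Corollary 5.1 (The value of a pilot).** *Fix $\alpha$ and let $\beta\to0$.*

*(i) Suppose $m/b^2\to m_0\in(0,\infty)$, and let $r$ be the maximizer for $V(0,1,m_0)$. Then*
$$\frac{2m}{B^\star}\to\frac2{(r-1)(r^3+1)},\qquad \frac{(a+b)^2}{B^\star}\to\frac{(1+r^2)^2}{2r(r^3+1)}.$$

*(ii) If the pilot is charged to the budget, then*
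$$\frac{(a+b)^2}{\inf_m\,(B^\star+2m)}\to2-\sqrt2 .$$
*The stabilized rule attains this limit by spending a fraction $(3-2\sqrt2)/2$ of the total on the pilot, with $\tau\sqrt m/b\to\cos(\pi/8)$.*

**Finding.** Part (i) gives the following limits.

| $r$ | Pilot budget / replay budget | Best efficiency | $\tau^\star\sqrt m/b$ |
|---|---|---|---|
| $3$ | 0.036 | 0.595 | 0.894 |
| $2$ | 0.222 | 0.694 | 0.949 |
| $1.5$ | 0.914 | 0.805 | 0.981 |
| $1.2$ | 3.67 | 0.909 | 0.996 |

A small pilot helps at once, but the returns diminish quickly. An efficiency of 91% requires a free pilot more than three times as large as the evaluation it plans. A paid pilot should take 8.6% of the total, and it raises the efficiency from 50% to 58.6%.

### 5.3 Scope conditions

Theorem 4.1 depends on the pilot being used only for planning. If the pilot may also count as evidence, a standard two-look group-sequential test [12] does much better.

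**Proposition 5.2 (Counting the pilot).** *Fix $\alpha$. There is a two-round design with unconditional level $\alpha$ whose efficiency, with both rounds charged, is at least $(2+\sqrt3)/4-o(1)\approx0.933$ as $\beta\to0$.*

Most of the loss in Corollary 5.1(ii) is thus caused by holding the pilot out.

## 6 Conclusion

For two Gaussian comparisons planned from a held-out pilot, the minimax replay budget is (2) up to an additive constant. The rule of [1] achieves it when the pilot budget is divided equally and the stabilizer is (3). A first-order improvement in the worst-case budget requires a different protocol, such as one that counts the pilot as evidence.

**Limitations.** The variances are known, the comparisons are independent, and the task pool is not a constraint. The lower bound and Theorem 4.2(i) hold at all error levels, but they meet only as $\beta\to0$. We do not claim optimality at a fixed target such as 80% power. The criterion is the worst case over $\mathcal M$, so an equal split can still do better at a balanced alternative.

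## Appendix A Proofs

We use the abbreviations
$$n=(r-1)(r^3+1),\qquad \rho=\frac{(1+r^2)^2}{2r(r^3+1)},\qquad \gamma=\frac r{1+r^2},\qquad\theta=\frac{(r+1)^2}{2(1+r^2)}=\frac12+\gamma .$$

### A.1 Properties of the critical budget

For $u>0$, the logarithmic derivative of $(a+u)/\nu$ in $r$ is
$$\frac1{r(1+r^2)}-\frac{mn}{2r^3u(a+u)}.$$
It has the sign of $2u(a+u)-mn\nu^2$. This expression is strictly decreasing, because $u$ decreases and $n\nu^2=(r-1)(r^3+r+1+r^{-2})$ increases. It is positive at $r=1$ and negative where $u=0$. So the maximizer in (2) is unique and interior, and it satisfies
$$mn\nu^2=2u(a+u).$$
With $\kappa=(a+u)/u$, substitution gives
$$V=\kappa mn,\qquad g^2=\frac{u(a+u)(r-1)}{r^3+1},\qquad b^2+au=mn\rho,\qquad(\tau^\star)^2=n\rho\theta. \tag{5}$$

The first two identities are (4) with $B=V$. Conversely, any solution of (4) is the maximizer for the pilot size $2u(a+u)/(n\nu^2)$, at which $V/m$ equals the given ratio. The function $V$ is continuous and nonincreasing in $m$, and it lies between $(a+b)^2$ and $2(a+b)^2$. Hence $V/m$ decreases strictly from $\infty$ to $0$, and (4) has exactly one solution.

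Under $(a,b,m)\mapsto(ca,cb,c^2m)$, the values $r$ and $\tau^\star$ are unchanged and $V$ is multiplied by $c^2$. All these quantities are continuous in $(a,b,m)$. Finally, the envelope theorem and (5) give
$$\frac{\partial\log V}{\partial\log b}=\frac{2b^2}{u(a+u)}=\frac{2u}{a+u}+\frac{2(r-1)}{r^3+1}\le3. \tag{6}$$

### A.2 Proof of Theorem 4.1

We use the classical two-point method. Take any planning procedure with $B<V$. Let $\mu=(\nu,r\nu)$ and $\mu'=(r\nu,\nu)$, both of which lie in $\mathcal M$.

**The evaluation.** Condition on the pilot and on $w$. The Neyman–Pearson lemma, applied to the null point $(0,r\nu)$, shows that the failure probability at $\mu$ is at least $\bar\Phi(\nu\sqrt{Bw}-a)$. Put $\delta=(a+u)(w-\frac12)$. Since $\nu\sqrt{V/2}=a+u$ and $\sqrt{2w}\le w+\frac12$,
$$\nu\sqrt{Bw}-a<u+\delta .$$
So the conditional failure probability exceeds $\bar\Phi(u+\delta)$ at $\mu$. By symmetry it exceeds $\bar\Phi(u-\delta)$ at $\mu'$.

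**The pilot.** Add a final, ignored purchase so that the pilot spends exactly $2m$. Let $\Lambda$ be its log-likelihood ratio of $\mu$ against $\mu'$, and put $D=\nu(r-1)$. Under $\mu$, a purchase of size $t$ on *either* baseline adds a conditionally $N(tD^2/2,\,tD^2)$ term to $\Lambda$.

Write $\Lambda_k$ and $T_k$ for the log-likelihood ratio and the spending after $k$ purchases. For real $\xi$,
$$\exp\{i\xi\Lambda_k-(i\xi-\xi^2)D^2T_k/2\}$$
is a bounded martingale under $\mu$. Since $2mD^2=4g^2$, optional stopping gives $\Lambda\sim N(2g^2,4g^2)$ under $\mu$. Likewise $-\Lambda$ has this law under $\mu'$.

**The sum of the errors.** The two failure probabilities sum to more than
$$\mathbb E_{\mu'}\big[e^\Lambda\bar\Phi(u+\delta)+\bar\Phi(u-\delta)\big].$$
The derivative of the integrand in $\delta$ has the sign of $1-e^{\Lambda-2u\delta}$. The integrand is therefore smallest at $\delta=\Lambda/(2u)$. With $Z$ standard normal, the sum exceeds
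$$2\,\mathbb E\,\bar\Phi\Big(u+\frac{g^2+gZ}u\Big)=2\,\bar\Phi\Big(\frac{b^2/u}{\sqrt{1+g^2/u^2}}\Big)=2\bar\Phi(b)=2\beta .$$
Thus one of the two failure probabilities exceeds $\beta$. ∎

### A.3 An inequality for the stabilized split

The lower bound used two alternatives. The next lemma shows that rule (1) handles all of $\mathcal M$ at once.

**Lemma A.1.** *Let $r>1$ and $\tau^2=n\rho\theta$. For all $x\in\mathbb R^2$ and $\mu\in\mathcal M$, with $w=w_\tau(x)$,*
$$S(x,\mu):=\frac{\|x-\mu\|^2}n+w\mu_1^2-\rho\ \ge\ 0 .$$
*Let $\bar x=\frac12\nu(r+1)(1,1)$. There are $\eta>0$ and $C_1$, uniform over $r$ in compact subsets of $(1,\infty)$, such that $S\le\eta$ implies*
$$\|x-\bar x\|+|\mu_1-\nu|+|w-\tfrac12|\le C_1\sqrt S .$$

*Proof.* Replacing $x$ by its positive part leaves $w$ unchanged and does not increase $S$. If the positive part is close to $\bar x$, it equals $x$. We may therefore assume $x\ge0$. We will use the positive quantities
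$$L=n\{\rho(1+\gamma)-\tfrac12\}=\frac{(r-1)(r^3+2r^2+1)}{2r},\qquad L_0=n(1-\rho)=\frac{(r-1)^2(r^3+r^2-r+1)}{2r}.$$
In particular, $\rho<1$.

**Choosing a multiplier.** Put $K(\sigma)=\rho\theta\sigma/(1+\sigma/2)$. The function $\{\rho+K(\sigma)\}/(1-\sigma/n)$ increases from $\rho$ to $\infty$ on $[0,n)$. Since $\mu_1>1$, there is a unique $\sigma$ with
$$\mu_1^2=\frac{\rho+K}{1-\sigma/n},\qquad K=K(\sigma). \tag{7}$$
This $\sigma$ is bounded below by a positive continuous function of $r$.

**Completing squares.** By (1), $(1-w)d_2^2-wd_1^2=0$. As in the S-procedure [13], we add a multiple of this quadratic identity. With $\lambda=\sigma/(1+\sigma w)$,
$$\|x-\mu\|^2=\big[(x_1-\mu_1)^2-\lambda wx_1^2\big]+\big[(x_2-\mu_2)^2+\lambda(1-w)x_2^2\big]+\lambda(1-2w)\tau^2 .$$
The three terms satisfy
$$(x_1-\mu_1)^2-\lambda wx_1^2=\frac{\{x_1-(1+\sigma w)\mu_1\}^2}{1+\sigma w}-\sigma w\mu_1^2,$$
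$$(x_2-\mu_2)^2+\lambda(1-w)x_2^2\ge\frac{\sigma(1-w)\mu_2^2}{1+\sigma},$$
$$\lambda(1-2w)\tau^2=nK(1-2w)+\frac{nK\sigma(1-2w)^2}{2(1+\sigma w)}.$$
Substitute these into $S$. The term $w\{(1-\sigma/n)\mu_1^2-K-\rho\}$ vanishes by (7), which leaves
$$S\ge\frac{\{x_1-(1+\sigma w)\mu_1\}^2}{n(1+\sigma w)}+\frac{K\sigma(1-2w)^2}{2(1+\sigma w)}+(1-w)R,\qquad R=\frac{\sigma\mu_2^2}{n(1+\sigma)}+K-\rho. \tag{8}$$

**The remainder is nonnegative.** Membership in $\mathcal M$ gives $(1-\mu_1^{-2})\mu_2^2\ge1$. By (7),
$$(1-\mu_1^{-2})R\ge\frac\sigma{n(1+\sigma)}-(\rho-K)\Big(1-\frac{1-\sigma/n}{\rho+K}\Big).$$
Now
$$\rho+K=\frac{\rho\{1+(1+\gamma)\sigma\}}{1+\sigma/2},\qquad\rho-K=\frac{\rho(1-\gamma\sigma)}{1+\sigma/2}.$$
Bringing the terms to a common denominator gives
$$(1-\mu_1^{-2})R\ge\frac{\Pi(\sigma)}{n(1+\sigma)(1+\sigma/2)\{1+(1+\gamma)\sigma\}},$$
where
$$\Pi(\sigma)=\tfrac12\gamma\sigma^2(2+\sigma)^2-(1+\sigma)(1-\gamma\sigma)(L\sigma-L_0).$$
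At $\sigma=r-1$, both terms of this difference equal $\gamma(r^2-1)^2/2$, and both have derivative $2\gamma r(r^2-1)$. So $r-1$ is a double root. Comparing the coefficients of $\sigma^4$, $\sigma^3$ and $\sigma^0$ yields
$$\Pi(\sigma)=(\sigma-r+1)^2\Big\{\frac\gamma2\sigma^2+\gamma(r+1+L)\sigma+\frac{L_0}{(r-1)^2}\Big\}.$$
The quadratic factor has positive coefficients. Since $0<1-\mu_1^{-2}<1$ and $0<\sigma<n$, we obtain $R\ge c(\sigma-r+1)^2$ for some $c>0$, locally uniformly in $r$. By (8), $S\ge0$.

**Near equality.** Suppose $S$ is small. The second term of (8) gives $w=\frac12+O(\sqrt S)$, and the third then gives $\sigma=r-1+O(\sqrt S)$. The right side of (7) is smooth near $\sigma=r-1<n$ and equals $\nu^2$ there. Hence $\mu_1=\nu+O(\sqrt S)$.

The first term of (8) now gives $x_1=\nu(r+1)/2+O(\sqrt S)$. Finally, $d_2^2=d_1^2w/(1-w)$ and $x_2\ge0$ give the same estimate for $x_2$. All constants are locally uniform in $r$. ∎

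### A.4 Proof of Theorem 4.2 and Corollary 4.3

Take budget $V$ and put $y=\mu_1\sqrt{Vw}-a$, with positive part $y_+$. By Cauchy–Schwarz,
$$Vw\mu_1^2\le(a+y_+)^2\le(a+u)(a+y_+^2/u)=\kappa(au+y_+^2).$$
By (5) and the definition of $S$,
$$Vw\mu_1^2=\kappa\{au+b^2+mnS-m\|x-\mu\|^2\}.$$
Together with Lemma A.1, these give
$$m\|x-\mu\|^2+y_+^2\ \ge\ b^2+mnS\ \ge\ b^2. \tag{9}$$
The first comparison fails when $Z_1\le-y$, where $Z_1$ is standard normal and independent of the pilot. The second comparison is symmetric.

**Part (i).** The variable $Q=m\|x-\mu\|^2$ has law $\chi_2^2$. By (9), failure requires either $Q\ge b^2$, or $Z_j\le0$ and $Q+Z_j^2\ge b^2$ for some $j$. Its probability is at most
$$\Pr(Q\ge b^2)+2\cdot\tfrac12\Pr(Q<b^2\le Q+Z_1^2)=\Pr(\chi_3^2\ge b^2).$$

**Part (ii).** Constants below depend only on $A$. By Appendix A.1, $r$ lies in a compact subset of $(1,\infty)$, $u\asymp b$, and $V\asymp m\asymp b^2$. Lemma A.1 gives $y=u+O(b\sqrt S)$ when $S\le\eta$. Shrink $\eta$ so that $y\ge u/2$ and $w\ge1/4$ on this event.

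Now use budget $V+t$ with $0\le t\le V$. The split is unchanged, and the failure event can only shrink. By (9), pilots with $S>\eta$ contribute at most
$$\Pr(\chi_3^2\ge b^2+mn\eta)=o(\bar\Phi(b))$$
to the failure probability of the first comparison, uniformly in $\mu$.

On $S\le\eta$, the extra budget raises $y$ by at least $ct/b$. We have $\bar\Phi(y+h)\le e^{-yh}\bar\Phi(y)$ for $h\ge0$, and $\bar\Phi(y)\le e^{-y^2/2}/y$. The conditional failure probability is therefore at most $C_2b^{-1}e^{-c't}e^{-y^2/2}$. Integrate this against the pilot density, using (9) and $S\ge\|x-\bar x\|^2/C_1^2$. The contribution is at most
$$\frac{C_2e^{-c't}}b\int_{\mathbb R^2}\frac m{2\pi}\exp\Big\{-\frac{b^2}2-\frac{mn\|x-\bar x\|^2}{2C_1^2}\Big\}dx\ \le\ C_3e^{-c't}\,\bar\Phi(b).$$

Adding the two comparisons bounds the failure probability by $\{2C_3e^{-c't}+o(1)\}\beta$. Choose $t=C$ so that $2C_3e^{-c'C}\le1/2$, and then choose $b_0$ large. ∎

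**The corollary.** Combine Theorem 4.1, part (i) applied with $b_+$, and (6). Both $b^2$ and $b_+^2$ are asymptotic to $2\log(1/\beta)$, so $b_+/b\to1$. ∎

### A.5 Proof of Theorem 4.4

Evaluate $V,r,\nu,g,u,\bar x$ at the limiting parameters $(a_0,1,m_0)$, and let $\tau_0$ be the corresponding value of (3). Then $\tau^\star\to\tau_0\in(0,\infty)$. Suppose that along a subsequence $\tau_\beta\to\tau\in[0,\infty]$ with $\tau\ne\tau_0$. Take $\mu=(\nu,r\nu)$ and define
$$J_\tau(x)=m_0\|x-\mu\|^2+\big(\nu\sqrt{Vw_\tau(x)}-a_0\big)_+^2 .$$
For every $\tau$ we have $w_\tau(\bar x)=1/2$, so $J_\tau(\bar x)=g^2+u^2=1$. By (9), $\bar x$ minimizes $J_{\tau_0}$, and hence $\nabla J_{\tau_0}(\bar x)=0$.

The gradient $\nabla J_\tau(\bar x)$ depends on $\tau$ only through
$$\nabla w_\tau(\bar x)=\frac{\bar x_1}{2(\bar x_1^2+\tau^2)}\,(-1,1).$$
This vector is an injective function of $\tau\in[0,\infty]$, and its coefficient is nonzero because $u>0$. So $\nabla J_\tau(\bar x)\ne0$. There are therefore an $\varepsilon>0$ and a closed disc $\mathcal D$ in the open positive quadrant on which $J_\tau\le1-2\varepsilon$.

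On $\mathcal D$ the split is jointly continuous in $x$ and $\tau\in[0,\infty]$. For small $\beta$ along the subsequence, the actual design thus satisfies $m\|x-\mu\|^2+y_+^2\le(1-\varepsilon)b^2$ on $\mathcal D$, where $y$ is computed with the actual budget. Since $\bar\Phi(y)\ge ce^{-y_+^2/2}/(1+y_+)$, its failure probability is at least
$$c'\,\frac mb\,e^{-(1-\varepsilon)b^2/2}.$$
This exceeds $\beta=\bar\Phi(b)$ for large $b$, a contradiction. ∎

### A.6 Proof of Corollary 5.1

Since $a/b\to0$, Corollary 4.3 and scaling give $B^\star/b^2\to V(0,1,m_0)$. At $a=0$ and $b=1$, the identities (5) read $V=m_0n=1/\rho$. This proves (i).

For (ii), evaluate the objective in (2) at $r_0=1+\sqrt2$. There $\nu_0^2=4-2\sqrt2$ and $g^2=m\nu_0^2$. If $g\le b$, then $V\ge2b^2/\nu_0^2-2m$. If $g>b$, then $2m>2b^2/\nu_0^2$. In both cases Theorem 4.1 gives
$$B^\star+2m\ge V+2m\ge\frac{2b^2}{\nu_0^2}=\frac{b^2}{2-\sqrt2}.$$
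At $a=0$, the second inequality is an equality for the pilot size that makes $r_0$ the maximizer. Corollary 4.3 and continuity show that the stabilized rule attains this value asymptotically.

At $r_0$ we have $n=10+8\sqrt2$, so the pilot's share is $2/(n+2)=(3-2\sqrt2)/2$. Also $\theta=(2+\sqrt2)/4=\cos^2(\pi/8)$. ∎

### A.7 Proof of Proposition 5.2

Let $T$ be the total budget, $p=(2-\sqrt3)/4$ and $z=z_{1-\alpha/2}$. Spend $pT$ on each baseline, and pass a comparison if its $z$-statistic exceeds $z$. Divide the remaining budget equally among the comparisons that have not passed. Retest each of them at threshold $z$ on its pooled data, and declare success if both comparisons have passed.

Suppose comparison $j$ is null, and condition on the first-round data of the other comparison $i$. If $j$ is retested, its pooled size is then a fixed number, either $(1-p)T$ or $T/2$. Each of its two looks has level $\alpha/2$, so the design has level $\alpha$.

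For $\mu\in\mathcal M$, comparison $j$ fails with probability at most
$$\bar\Phi\big(\mu_j\sqrt{(1-p)T}-z\big)+\bar\Phi\big(\mu_i\sqrt{pT}-z\big)\,\bar\Phi\big(\mu_j\sqrt{T/2}-z\big).$$
Here $\mu_j>1$, and Cauchy–Schwarz gives
$$p\mu_i^2+\mu_j^2/2\ge\big(\sqrt p+\sqrt{1/2}\big)^2=1-p.$$
Using $\bar\Phi(y)\le e^{-y_+^2/2}$ and the triangle inequality, each of the two terms is at most
$$\exp\Big\{-\tfrac12\big(\sqrt{(1-p)T}-\sqrt2\,z\big)_+^2\Big\}.$$
Thus $T=(1+o(1))\,b^2/(1-p)$ suffices, and $1-p=(2+\sqrt3)/4$. ∎
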